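# The Worst-Case Cost of Fractional and Reinforcement Learning Kelly Strategies

Claude

*Autonomous unpublished manuscript*

Fractional betting and entropy-regularized exploration are competing remedies for estimation error in Kelly portfolios. This paper determines the worst-case loss exponent of both, without a price model. Consider $T$ periods and $d$ stocks, with $\log T\ll d=T^{o(1)}$. The best fractional or shrinkage Kelly strategy loses $T^{2/3+o(1)}$ in log-return against the hindsight Kelly portfolio, even if its fraction is chosen adaptively. The reinforcement learning (RL) Kelly strategy with the best decaying temperature loses $T^{1/2+o(1)}$. The optimal temperature decays like $t^{-1/2}$, while decay like $1/t$ produces an almost linear loss. The lower bounds rest on a price path along which the plug-in Kelly portfolio is ruined in $T^{1-o(1)}$ periods.

Keywords: Kelly criterion; fractional Kelly strategy; entropy regularization; universal portfolios; regret.

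JEL Classification: G11, C44, C61

## 1. Introduction

The criterion of Kelly (1956) selects the portfolio with the largest expected log-return. An investor who does not know the return distribution can use the portfolio that would have grown fastest on past data. This plug-in strategy takes no precaution against losses that have not yet been observed. The traditional remedy is to invest only a fraction of the recommended amount (MacLean *et al.* 2010), and shrinkage methods select the fraction from data (Rising and Wyner 2012, Han *et al.* 2019).

Jiang *et al.* (2022) propose another remedy, built on the exploratory control framework of Wang *et al.* (2020) and Wang and Zhou (2020). Their reinforcement learning (RL) Kelly strategy draws the portfolio from an entropy-regularized distribution, whose spread is set by a temperature parameter. They solve the problem for one stock following a geometric Brownian motion. In their simulations the RL strategy generally outperforms fractional and shrinkage strategies, also under a misspecified model, and a temperature of order $1/t$ performs best.

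These findings raise two questions. Does exploration offer protection that no choice of fraction can reproduce? If so, how should the temperature decay when the price model cannot be trusted?

In this paper, we answer both questions in the worst case over price paths. Performance is measured by regret, the shortfall in terminal log-return against the best constant portfolio in hindsight. The number of stocks grows faster than $\log T$ and more slowly than any power of the horizon $T$. We prove that the smallest attainable regret is

$$T^{2/3+o(1)}\ \text{ for fractional and shrinkage strategies},\qquad T^{1/2+o(1)}\ \text{ for RL strategies}.$$

The first statement covers every adaptive or randomized choice of the fraction and every fixed shrinkage target. The second covers every deterministic nonincreasing temperature schedule. For the temperature $t^{-a}$ with $0\le a\le1$, the exact exponent is $\max(a,1-a)$. The schedule of order $1/t$ therefore has almost linear regret.

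Our setting is that of Cover (1991). His universal portfolio has regret $O(d\log T)$ (Cover and Ordentlich 1996), and this order can be attained efficiently (Jézéquel *et al.* 2022). Those strategies lie outside the two classes compared here. The plug-in strategy itself has logarithmic regret when price relatives are bounded away from zero (Gaivoronski and Stella 2000, Hazan *et al.* 2007). Helmbold *et al.* (1998) remove such a condition for a different algorithm by mixing with a fixed portfolio. Narayanan and Rakhlin (2017) obtain square-root regret by sampling from exponential weights for bounded convex losses. Our upper bounds adapt these techniques, and the main contribution lies in the lower bounds.

The closest earlier work is Zimmert *et al.* (2022). They disprove the conjecture of van Erven *et al.* (2020) that the plug-in strategy with a logarithmic barrier has optimal regret. Their lower bound is exponential in $d$ once $T$ exceeds a polynomial in $2^d$. We borrow their idea of steering the portfolio past exponentially many faces of the simplex, and we go further in three respects. First, our path spends only $T^{o(1)}$ periods per face on average, which yields sharp exponents. It also shows that the barrier strategy has regret at least $T^{1-o(1)}$ for any fixed barrier weight. Second, we control how much the hindsight optimum loses at each face, which is needed for the exponent $2/3$. Third, we treat randomized policies and arbitrary adaptive fractions.

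Section 2 defines the market and the strategies. Section 3 presents the price path. Sections 4 and 5 treat the fractional and the RL strategies, and section 6 concludes. The longer proofs are in Appendix A.

## 2. Kelly Criterion Problem without a Price Model

### 2.1. *Market and Regret*

The market has a bond, indexed by $0$, and $d$ stocks. The discounted price relatives in period $t$ form a vector $x_t\in\{1\}\times[0,2]^d$. A portfolio is a point of the simplex $\Delta=\{b\in\mathbb R_+^{d+1}:\sum_i b_i=1\}$.

This setting includes markets with small price moves and leverage. If discounted stock returns lie in $[-1/\ell,1/\ell]$ and total leverage up to $\ell$ is allowed, we regard each $\ell$-fold leveraged stock as an asset.

For a constant portfolio $b$, write

$$f_t(b)=b\cdot x_t,\qquad X_t(b)=\prod_{s\le t}f_s(b),\qquad G_t=\max_{b\in\Delta}\log X_t(b).$$

Any maximizer $\hat b_t$ of $X_t$ is an empirical Kelly portfolio. Since the bond is available, $X_t(\hat b_t)\ge1$. The maximizers are characterized by

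$$\sum_{s\le t}\frac{x_{s,i}}{f_s(\hat b_t)}\le t\quad\text{for all } i,\ \text{ with equality if }\hat b_{t,i}>0. \tag{1}$$

The ratio $q_t=\exp(G_t-G_{t-1})$ satisfies

$$f_t(\hat b_{t-1})\le q_t\le f_t(\hat b_t). \tag{2}$$

A strategy chooses $b_t$ from $x_1,\dots,x_{t-1}$ and, possibly, independent randomization. Its regret is

$$\mathcal R_T=G_T-\sum_{t\le T}\log f_t(b_t)=\sum_{t\le T}\log\frac{q_t}{f_t(b_t)}. \tag{3}$$

Its worst-case regret $\mathcal R_T^*$ is the supremum of $\mathbb E[\mathcal R_T]$ over price paths. Strategies may depend on $d$ and $T$.

All asymptotic statements concern a sequence $d=d_T$ with

$$d_T/\log T\to\infty,\qquad d_T=T^{o(1)}. \tag{4}$$

An example is $d_T=\lceil\log^2T\rceil$. In the lower bounds, the $o(1)$ terms depend only on this sequence.

### 2.2. *Portfolio Strategies*

The *plug-in strategy* is $b_t=\hat b_{t-1}$. A *shrinkage Kelly strategy* with target $e\in\Delta$ has the form

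$$b_t=c_t\hat b_{t-1}+(1-c_t)e,\qquad c_t\in[0,1]. \tag{5}$$

Both $c_t$ and the choice among maximizers may depend arbitrarily on past prices and on independent randomization. When $e$ is the bond, we call (5) a *fractional Kelly strategy*.

Given deterministic temperatures $\lambda_t>0$, the *RL Kelly strategy* draws $b_t$ from the density $\phi_t$ on $\Delta$ that maximizes

$$\int_\Delta \frac{\log X_{t-1}(b)}{t}\,\phi(b)\,db-\lambda_t\int_\Delta\phi(b)\log\phi(b)\,db.$$

The solution is

$$\phi_t(b)\propto X_{t-1}(b)^{\eta_t},\qquad \eta_t=\frac1{t\lambda_t}. \tag{6}$$

To relate (6) to Jiang *et al.* (2022), consider one stock following a geometric Brownian motion. The empirical growth rate of an unconstrained portion $z$ is $z(\hat\mu-r)-\sigma^2z^2/2$. The same maximization then gives the law $\mathcal N((\hat\mu-r)/\sigma^2,\lambda_t/\sigma^2)$, which is the policy in their Theorem 4.1 with an estimated drift. We study the exact policy (6), not their temporal difference scheme for fitting its parameters.

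## 3. Repeated Ruin of the Plug-in Strategy

### 3.1. *Motivation*

Call $t$ a *ruin period* if $f_t$ vanishes at every maximizer of $X_{t-1}$. Both remedies are meant to soften such periods, so we ask how often they can occur.

After a ruin period, every later empirical Kelly portfolio holds an asset that survived it. To cause ruin again, the market must make this insurance redundant by making another surviving asset attractive.

We organize these replacements as a counter with $m$ digits in base $B$. Advancing one digit insures the past losses generated by the lower digits, whose stocks can then be reused. Each digit multiplies the number of ruin periods by $B$, while it multiplies the length of the path by only $O(B\log B)$.

### 3.2. *A Price Path with Frequent Ruin*

Designate some stocks as *active*. The remaining assets, including the bond, are *idle* and always have price relative $1$. A *rally* is a period in which every active stock has price relative $2$.

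A *script* consists of an integer $Q$ and a finite sequence of price vectors, some of which are marked. A path *follows the script* if it begins with at least $Q$ rallies and then presents these vectors in order. Any number of further rallies may be inserted between them.

THEOREM 3.1 *For every $\varepsilon\in(0,1)$ there are an integer $B\ge2$ and a constant $C$ with the following property. For every $m\ge1$, there are a script on $2mB$ active stocks, of length $L$ and with $J=B^m$ marked vectors, and a number $\rho\in(0,1)$, such that*

$$L+Q\le CJ^{1+\varepsilon},\qquad 1/\rho\le CJ^{1/2+\varepsilon}, \tag{7}$$

*and*

*(a) all price relatives in the script lie in $[0,1]$, and those of unmarked vectors lie in $[\rho,1]$;*

*(b) on every path that follows the script, each marked period is a ruin period;*

*(c) on every such path, $q_t\ge\rho$ in each marked period.*

*Proof.* See Appendix A.1. □

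COROLLARY 3.2 *Under (4), there are paths of length $T$ with $T^{1-o(1)}$ ruin periods.*

*Proof.* Take the largest $m$ with $CB^{m(1+\varepsilon)}\le T$. Then $J\ge(T/C)^{1/(1+\varepsilon)}/B$, and $2mB=O(\log T)$ is less than $d$ for large $T$. Finally, $\varepsilon$ is arbitrary. □

## 4. Fractional and Shrinkage Kelly Strategies

A reserve in the bond costs growth in good periods and limits the damage in bad ones. The next theorem identifies the best possible balance.

THEOREM 4.1

*(a) Let $0<\delta\le1/2$. On every price path, the fractional Kelly strategy with $c_t=1-\delta$ satisfies*

$$\mathcal R_T\le2\delta T+\frac{2(d+1)\log(1+4T^2)}{\delta^2}+\log\frac2\delta. \tag{8}$$

*(b) Assume (4). For every $T$ and every target $e$, there is a market driven by a finite-state Markov chain in which every strategy (5) with that target satisfies*

$$\mathbb E[\mathcal R_T]\ge T^{2/3-o(1)}.$$

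*Consequently, under (4), the infimum of $\mathcal R_T^*$ over fractional strategies, or over all shrinkage strategies, is $T^{2/3+o(1)}$. The constant fraction $1-T^{-1/3}$ attains this order.*

*Proof.* See Appendix A.2. □

*Remark 1* (a) The market in part (b) does not depend on the rule for $c_t$. The lower bound therefore holds even if the fraction is chosen with full knowledge of the law of the market.

(b) The exponent can be read from (7). Ignoring $\varepsilon$, the hindsight optimum keeps at least a proportion $J^{-1/2}$ of its wealth in each of $J$ ruin periods. We hide each script vector among about $J^{1/2}$ rallies, so that a reserve of this size is too expensive to carry. The investor then loses order $J$ over about $J^{3/2}$ periods.

## 5. The RL Kelly Strategy

### 5.1. *The Cost of Exploration*

Define

$$\gamma_t=\frac1{\eta_t}\log\int_\Delta f_t^{\eta_t}\phi_t\,db-\int_\Delta(\log f_t)\,\phi_t\,db.$$

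Taylor's formula for $s\mapsto\log\int f_t^s\phi_t\,db$ gives

$$\gamma_t=\int_0^{\eta_t}\Big(1-\frac s{\eta_t}\Big)\operatorname{Var}_{t,s}(\log f_t)\,ds\ \ge0, \tag{9}$$

where the variance is taken under the density proportional to $f_t^s\phi_t$. This variance is always bounded above, and in a ruin period it is also bounded below.

LEMMA 5.1 *Let $F$ be continuous and log-concave on $\Delta$, and positive in its relative interior. Let $f(b)=b\cdot x$ with $x\in\{1\}\times[0,2]^d$, and let $s\ge0$. Under the density proportional to $Ff^s$,*

*(a) $\operatorname{Var}(\log f)\le\pi^2/6$;*

*(b) if $f$ vanishes at a maximizer of $F$, then $\operatorname{Var}(\log f)\ge1/(12(d+s)^2)$.*

*Proof.* (a) We may assume that $f$ is not constant, so $Y=f(b)$ has a continuous distribution. Marginals of log-concave functions are log-concave (Prékopa 1973). Hence $K(y)=-\log\mathbb P(Y>y)$ is convex. Since $K(0)=0$, the ratio $K(y)/y$ is nondecreasing.

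For an independent copy $Y'$, it follows that almost surely

$$|\log Y-\log Y'|\le|\log K(Y)-\log K(Y')|.$$

The variable $K(Y)$ is standard exponential, and its logarithm has variance $\pi^2/6$.

(b) Let $u$ be a maximizer of $F$ with $f(u)=0$, and let $0<\theta<1$. The map $b\mapsto u+\theta(b-u)$ sends $\Delta$ into itself and does not decrease $F$. It multiplies $f$ by $\theta$ and volume by $\theta^d$. Therefore

$$\mathbb P(Y\le\theta y)\ge\theta^{d+s}\,\mathbb P(Y\le y).$$

The distribution function of $\log Y$ is thus Lipschitz with constant $d+s$. A density bounded by $M$ has variance at least $1/(12M^2)$. □

THEOREM 5.2

*(a) If $t\lambda_t$ is nondecreasing, the RL Kelly strategy satisfies*

$$\mathcal R_T^*\le1+dT\lambda_T\log(T+1)+\frac{\pi^2}{12}\sum_{t\le T}\frac1{t\lambda_t}. \tag{10}$$

*In particular, $\lambda_t=(dt\log(t+1))^{-1/2}$ gives $\mathcal R_T^*\le1+3\sqrt{dT\log(T+1)}$.*

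*(b) Assume (4). For every nonincreasing temperature schedule, with $\lambda=\lambda_{\lceil T/2\rceil}$,*

$$\mathcal R_T^*\ge T^{-o(1)}\min\{T,\ \max(T\lambda,1/\lambda)\}. \tag{11}$$

*Consequently, under (4), the infimum of $\mathcal R_T^*$ over nonincreasing schedules is $T^{1/2+o(1)}$.*

*Proof.* See Appendix A.3. □

The two remedies can now be compared directly by expected terminal log-return.

COROLLARY 5.3 *Assume (4), fix a target $e$, and consider the market of Theorem 4.1(b). The expected terminal log-return of the RL Kelly strategy with $\lambda_t=(dt\log(t+1))^{-1/2}$ exceeds that of every shrinkage strategy with target $e$ by at least $T^{2/3-o(1)}$.*

*Proof.* Both regrets have the same benchmark $G_T$. Subtract the bound of Theorem 5.2(a) from that of Theorem 4.1(b). □

### 5.2. *Regret under Specific Temperature Parameters*

COROLLARY 5.4 *Assume (4), and fix $\lambda_0>0$, $\lambda_1\ge0$ and $a\in[0,1]$. For $\lambda_t=\lambda_0(t+\lambda_1)^{-a}$, the RL Kelly strategy has*

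$$\mathcal R_T^*=T^{\max(a,1-a)+o(1)}.$$

*Proof.* The sequence $\lambda_t$ is nonincreasing and $t\lambda_t$ is nondecreasing. Apply (10) and (11). □

Table 1 collects the results. The lower bound for half Kelly follows from a path consisting only of rallies.

Table 1. Worst-Case Regret under Condition (4)

| Strategy | $\mathcal R_T^*$ |
|---|---|
| Plug-in | $\infty$ |
| Half Kelly | $T^{1+o(1)}$ |
| Best fractional or shrinkage strategy | $T^{2/3+o(1)}$ |
| RL, constant temperature | $T^{1+o(1)}$ |
| RL, temperature $\lambda_0/(t+\lambda_1)$ | $T^{1+o(1)}$ |
| RL, best nonincreasing temperature | $T^{1/2+o(1)}$ |

*Remark 2* (a) The case $a=1$ is the power-decaying schedule of Jiang *et al.* (2022), written for the portion control. In their model, its exploration cost is $(\lambda_0/2)\log(1+T/\lambda_1)$. Without a model, the regret at this temperature can be almost linear.

(b) For $\lambda_t=1/t$, the mean of $\phi_t$ is Cover's universal portfolio. Executing one draw from $\phi_t$ in place of its mean thus raises the worst-case regret from $O(d\log T)$ to $T^{1-o(1)}$.

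### 5.3. *Regularization by a Logarithmic Barrier*

A deterministic counterpart of (6), studied by van Erven *et al.* (2020) and Zimmert *et al.* (2022), is

$$b_t=\arg\max_{b\in\Delta}\Big\{\log X_{t-1}(b)+\beta\sum_{i=0}^d\log b_i\Big\}. \tag{12}$$

THEOREM 5.5 *Assume (4). For every $\beta>0$, possibly depending on $T$, strategy (12) satisfies*

$$\mathcal R_T^*\ge T^{-o(1)}\min\{T,\ \max(\beta,T/\beta)\}.$$

*Its worst-case regret is therefore at least $T^{1-o(1)}$ for fixed $\beta$, and at least $T^{1/2-o(1)}$ for every choice of $\beta$.*

*Proof.* See Appendix A.4. □

## 6. Conclusion

With many stocks and no price model, entropy-regularized exploration gives a strictly better worst-case guarantee than any fractional or shrinkage Kelly strategy. The optimal regret exponents are $1/2$ and $2/3$. This supports the comparison suggested by the simulations of Jiang *et al.* (2022), but it calls for a temperature that decays more slowly than theirs. Neither class attains the logarithmic regret of the universal portfolio.

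The lower bounds are asymptotic, involve large constants, and use specially designed markets. They do not rank the strategies for a single stock or on typical data. Natural further questions are the exact dependence on $d$ outside the range (4), and whether a temperature that reacts to observed prices can improve the exponent $1/2$.

## Appendix A: Proofs of Results

### A.1. *Proof of The Theorem 3.1*

We first construct a list of nonnegative affine functions, and convert it into prices in the last step.

**Step 1: The list.** Put $H=\lceil1+\log B\rceil$ and $A=100H$. Choose $B\ge2$ so large that $1+180A\le B^{\varepsilon/2}$. We will use

$$\sum_{j\le B}\frac1j\le H,\qquad \sqrt n\le\sum_{j\le n}j^{-1/2}\le2\sqrt n.$$

Set

$$N=mB,\qquad\sigma_k=(A\sqrt B)^k,\qquad W_k=\big(B(1+180A)\big)^k,\qquad g_k=20AW_{k-1}.$$

The active stocks form $N$ pairs, indexed by a level $k\in\{1,\dots,m\}$ and a position $a\in\{1,\dots,B\}$. Denote the holdings in pair $(k,a)$ by $u_{k,a}$ and $v_{k,a}$. Let $D$ be the set of nonnegative holdings with total $N$. For $0\le i<B$, define

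$$M_{k,i}=A\sigma_{k-1}\sum_{a=i+1}^B\frac{v_{k,a}}{\sqrt{a-i}},\qquad \partial_{k,a}=\frac{\partial}{\partial v_{k,a}}-\frac{\partial}{\partial u_{k,a}}.$$

For a list $\Lambda$ and a function $M$, write $\Lambda+M$ for the list obtained by adding $M$ to every entry, keeping the marks. Let $\Lambda_0$ consist of one marked entry, the zero function. For $k\ge1$, let $\Lambda_k$ be the concatenation of three parts:

1. for each $a=1,\dots,B$, take $g_k$ copies of $\sigma_k(1+u_{k,a})$;
2. for $i=0,\dots,B-1$ in order, take the sublist $\Lambda_{k-1}+M_{k,i}$, followed by $4g_k$ copies of $\sigma_k(1+v_{k,i+1})$;
3. for each $a=1,\dots,B$, take $4g_k$ copies of $\sigma_k(1+\theta_{k,a}u_{k,a})$.

The entries outside the sublists are unmarked, and we call them the *steering entries* of level $k$. The list $\Lambda_k$ has length $B(W_{k-1}+9g_k)=W_k$ and involves only levels up to $k$.

Over the first two parts, the sum of $\partial_{k,a}\psi$ is

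$$3g_k\sigma_k+W_{k-1}A\sigma_{k-1}\sum_{j\le a}j^{-1/2}\ \le\ (3g_k+2W_{k-1})\sigma_k\ \le\ 4g_k\sigma_k.$$

We can therefore choose $\theta_{k,a}\in[0,1]$ so that

$$\sum_{\psi\in\Lambda_k}\partial_{k,a}\psi=0,\qquad \sum_{\psi\in\Lambda_k}|\partial_{k,a}\psi|\le10g_k\sigma_k. \tag{A1}$$

For each $k$ and each digit string $p=(p_{k+1},\dots,p_m)\in\{0,\dots,B-1\}^{m-k}$, the list $\Lambda_m$ contains a contiguous *$k$-block*

$$\Lambda_k+M_p,\qquad M_p=\sum_{l>k}M_{l,p_l}.$$

The $k$-blocks occur in lexicographic order, with level $m$ most significant. Entries outside the $k$-blocks do not involve level $k$. The $J=B^m$ marked entries are

$$h_n=\sum_{k=1}^mM_{k,n_k},\qquad n\in\{0,\dots,B-1\}^m.$$

The *full list* begins with $P=6W_m$ copies of $\sigma_m(1+u_{k,a}+v_{k,a})$ for each pair, and continues with $\Lambda_m$. Its length is $L=(6N+1)W_m$.

**Step 2: Estimates on a face.** Fix $n$, and let $F$ be the product of the entries of the full list that precede $h_n$. Let $D_n$ be the face of $D$ defined by

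$$u_{k,a}=0\ \text{ for }a\le n_k,\qquad v_{k,a}=0\ \text{ for }a>n_k.$$

It has one free coordinate in each pair. Call $y\in D_n$ *balanced* if all its free coordinates lie in $[1/2,2]$. Fix a balanced $y$. Then

$$M_{k,n_k}(y)=0,\qquad M_{k,i}(y)\ge\tfrac12A\sigma_{k-1}\sqrt{n_k-i}\quad\text{for }i<n_k. \tag{A2}$$

In particular, $h_n(y)=0$, and every entry preceding $h_n$ has value at least $A/2$ at $y$. Also $M_{k,i}(y)\le4\sigma_k$ for every $i$. Induction on $k$ gives

$$0\le\psi(y)\le5\sigma_k\quad\text{for }\psi\in\Lambda_k. \tag{A3}$$

Call the $k$-block containing $h_n$ *current*, and the earlier ones *completed*. The current block has $M_p(y)=0$.

For a completed block, let $l$ be the highest level with $p_l\ne n_l$, and put $j=n_l-p_l\ge1$. There are at most $B^{l-k-1}$ such blocks for each $(l,j)$. By (A2),

$$\sum_{p\text{ completed}}\frac1{M_p(y)^2}\le\sum_{l>k}\frac{4HB^{l-k-1}}{A^2\sigma_{l-1}^2}\le\frac{4H}{A^2\sigma_k^2}\sum_{i\ge0}A^{-2i}\le\frac{8H}{A^2\sigma_k^2}. \tag{A4}$$

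Let $\Pi_k$ be the sum of $1/\psi(y)$ over the entries of the current $k$-block that precede $h_n$. Thus $\Pi_0=0$. We separate the steering entries of level $k$, the completed sublists and the current sublist to get

$$\Pi_k\le\frac{5Bg_k}{\sigma_k}+\sum_{j\le B}\frac{2W_{k-1}}{A\sigma_{k-1}\sqrt j}+\Pi_{k-1}\le\frac{B(5g_k+4W_{k-1})}{\sigma_k}+\Pi_{k-1}\le\frac{W_k}{\sigma_k}+\Pi_{k-1}.$$

The ratio $W_k/\sigma_k$ at least doubles with each level, so

$$\Pi_k\le2W_k/\sigma_k. \tag{A5}$$

**Step 3: The signs of the derivatives.** We claim that, at every balanced $y\in D_n$,

$$\begin{aligned}-g_k\le\partial_{k,a}\log F(y)&\le-g_k/6&&\text{if }a>n_k,\\ \partial_{k,a}\log F(y)&\ge g_k/6&&\text{if }a\le n_k.\end{aligned} \tag{A6}$$

Only entries in $k$-blocks contribute to this derivative. We divide them into four groups.

*Completed $k$-blocks.* By (A1) and (A3), one such block contributes, in absolute value,

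$$\Big|\sum_{\psi\in\Lambda_k}\partial_{k,a}\psi\,\Big(\frac1{M_p(y)+\psi(y)}-\frac1{M_p(y)}\Big)\Big|\le\frac{50g_k\sigma_k^2}{M_p(y)^2}.$$

By (A4), the total is at most $400Hg_k/A^2\le0.04g_k$.

*Completed sublists of the current block.* By (A2), their contribution is nonnegative and at most

$$\sum_{i<\min(a,n_k)}\frac{2W_{k-1}}{\sqrt{(a-i)(n_k-i)}}\le2HW_{k-1}=0.001g_k.$$

*The current sublist.* By (A5), its contribution is nonnegative and at most

$$A\sigma_{k-1}\Pi_{k-1}\le2AW_{k-1}=0.1g_k.$$

These three groups together contribute less than $g_k/6$ in absolute value.

*Steering entries of level $k$ in the current block.* If $a>n_k$, only part 1 has involved pair $(k,a)$ so far. It contributes

$$-\frac{g_k}{1+u_{k,a}}\in[-2g_k/3,-g_k/3].$$

If $a\le n_k$, then $u_{k,a}=0$, and parts 1 and 2 contribute

$$-g_k+\frac{4g_k}{1+v_{k,a}}\ge g_k/3.$$

This proves (A6).

**Step 4: The maximizer.** Let $y$ now maximize $F$ over $D_n$, and denote its free coordinates by $y_1,\dots,y_N$. We show that $y$ is balanced. Since $F$ is positive at balanced points, $F(y)>0$.

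Let $e_j\ge0$ be the contribution of the entries of $\Lambda_m$ to $\partial\log F/\partial y_j$. These entries have nonnegative coefficients and constant terms, so $\sum_jy_je_j\le W_m$. The first-order conditions give a multiplier $\zeta$ with

$$\frac P{1+y_j}+e_j\le\zeta,\quad\text{with equality if }y_j>0.$$

Some coordinate is at least $1$, so $\zeta\le P/2+W_m=2P/3$. Hence every coordinate is at least $1/2$. Some coordinate is at most $1$, so $\zeta\ge P/2$. A coordinate exceeding $2$ would give $\zeta\le P/3+W_m/2<P/2$, which is impossible. Thus $y$ is balanced.

At $y$, the partial derivatives of $\log F$ in the free coordinates equal $\zeta$. By (A6), those in the other coordinates are strictly smaller. Concavity shows that $y$ maximizes $F$ over all of $D$.

**Step 5: The loss of the hindsight optimum.** Let $a=n_1+1$, and put $z_\psi=\partial_{1,a}\psi/\psi(y)$ for each factor $\psi$ of $F$. We have $|\partial_{1,a}\psi|\le\sigma_1$ and $\psi(y)\ge A/2$, so $|z_\psi|\le2\sqrt B$.

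By (A6), $\sum z_\psi\ge-g_1\ge-W_1$. Applying (A4) to the completed $1$-blocks and the bound on $|z_\psi|$ to the current one gives

$$\sum z_\psi^2\le\frac{8HW_1}{A^2}+4BW_1\le5BW_1.$$

Obtain $y'\in D$ from $y$ by moving the amount $1/W_1$ from $u_{1,a}$ to $v_{1,a}$. We use

$$\log(1+z)\ge z-z^2\quad\text{for }|z|\le1/2. \tag{A7}$$

It gives $\log F(y')-\log F(y)\ge-1-5B/W_1\ge-2$. Moreover, $h_n(y')=A/W_1$. Since $A\ge e^2$,

$$F(y')h_n(y')\ge F(y)/W_1. \tag{A8}$$

**Step 6: Prices.** Associate to each entry $\psi$ the price vector whose return on a portfolio $b$ of active stocks is

$$\psi(Nb)/(2N\sigma_m).$$

Every entry is at most $(1+N)\sigma_m$ at the vertices of $D$, and every unmarked entry is at least $1$ on $D$. Part (a) therefore holds with

$$\rho=\frac1{2N\sigma_mW_1}.$$

Set $Q=8NL$. We have $W_m\le J^{1+\varepsilon/2}$ and $\sigma_m\le J^{1/2+\varepsilon/2}$, while $N^2=O(J^{\varepsilon/2})$ for fixed $B$. This gives (7).

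Suppose that a path follows the script and presents $h_n$ in period $t$, after $Q'\ge Q$ rallies in total. Let $b=y/N$, with $y$ from Step 4. Rallies treat all active stocks equally. Hence $b$ satisfies condition (1) at time $t-1$ for these stocks, with strict inequality outside the face $D_n$.

For an idle asset, (A5) gives

$$\sum_{s<t}\frac1{f_s(b)}\le\frac{Q'}2+2N\sigma_m\Big(\frac{NP}{\sigma_m}+\frac{2W_m}{\sigma_m}\Big)\le\frac{Q'}2+4NL\le Q'<t-1.$$

Thus $b$ maximizes $X_{t-1}$ over $\Delta$. The strict inequalities and the concavity of $\log X_{t-1}$ force every maximizer to be supported on the free stocks of $D_n$. The function $h_n$ vanishes on that face, which proves (b). Finally, (A8) gives $X_t(y'/N)\ge\rho X_{t-1}(b)$, which proves (c). □

### A.2. *Proof of Theorem 4.1*

**Part (a).** Write

$$y_t=f_t(\hat b_t)\in(0,2],\qquad \alpha_t=1-\frac{f_t(\hat b_{t-1})}{y_t}\in[0,1],\qquad v=\hat b_t-\hat b_{t-1}.$$

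Conditions (1) at times $t-1$ and $t$ imply

$$\sum_{s<t}\frac{x_s\cdot v}{f_s(\hat b_{t-1})}\le0,\qquad -\sum_{s<t}\frac{x_s\cdot v}{f_s(\hat b_t)}\le\alpha_t.$$

Adding them and using $f_s\le2$, we obtain $\sum_{s<t}(x_s\cdot v)^2\le4\alpha_t$. Also $(x_t\cdot v)^2=\alpha_t^2y_t^2\le4\alpha_t$ and $|v|^2\le2$. Put

$$S_t=\frac IT+\sum_{s\le t}x_sx_s^\top,\qquad \ell_t=x_t^\top S_t^{-1}x_t.$$

If $\alpha_t\ge1/T$, then $v^\top S_tv\le10\alpha_t$, and the Cauchy–Schwarz inequality yields $\alpha_t^2y_t^2\le10\alpha_t\ell_t$. In all cases, therefore,

$$\alpha_t\le\frac1T+\frac{10\ell_t}{y_t^2}. \tag{A9}$$

The determinant argument of Hazan *et al.* (2007) bounds the sum of the $\ell_t$. Indeed, $\ell_t=1-\det S_{t-1}/\det S_t$, and the average eigenvalue of $S_T$ is at most $1/T+4T$. Hence

$$\sum_{t\le T}\ell_t\le\log\frac{\det S_T}{\det S_0}\le(d+1)\log(1+4T^2). \tag{A10}$$

By the inequality of arithmetic and geometric means,

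$$f_t(b_t)=(1-\delta)(1-\alpha_t)y_t+\delta\ge(1-\delta)\,y_t^{1-\alpha_t}\delta^{\alpha_t}.$$

Using (2), (A9) and $\sup_{z>0}z^{-2}\log z=1/(2e)$, we get

$$\log\frac{q_t}{f_t(b_t)}\le2\delta+\alpha_t\log^+\frac{y_t}\delta\le2\delta+\frac1T\log\frac2\delta+\frac{2\ell_t}{\delta^2}.$$

Summing and applying (A10) proves (8).

**Part (b).** Fix $\varepsilon$, and take a script from Theorem 3.1 with $m$ to be chosen below. Some asset has weight at least $1/(d+1)$ in the target $e$. Choose the active stocks so that this asset is idle. Put

$$Q_0=Q+4(d+1)L,\qquad p=\frac{\rho}{8(d+1)}.$$

The market begins with $Q_0$ rallies. In each later period, it presents the next script vector with probability $p$ and a rally otherwise. These choices are independent of the past and of the investor's randomization. After the script ends, all price relatives equal $1$. This is a finite-state Markov market. The terms of (3) are nonnegative during the initial rallies and zero after the script ends.

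Consider any other period $t$, preceded by $Q'\ge Q_0$ rallies and $L'\le L$ script vectors. Let $w$ be the total idle weight of $\hat b_{t-1}$. We cannot have $w=1$, since an active stock would then violate (1), as $2Q'>Q'+L'$. If $0<w<1$, equality in (1) for an idle asset gives

$$\frac{Q'}{2-w}+\frac{L'}w\ge Q'+L'.$$

This implies $w\le2L'/Q'$. In all cases, $w\le1/(2(d+1))$.

If period $t$ is a rally, it follows that $f_t(\hat b_{t-1})-f_t(e)\ge1/(2(d+1))$. By (2) and $\log z\ge1-1/z$,

$$\log\frac{q_t}{f_t(b_t)}\ge1-\frac{f_t(b_t)}{f_t(\hat b_{t-1})}\ge\frac{1-c_t}{4(d+1)}. \tag{A11}$$

If period $t$ presents a script vector, then $q_t\ge\rho$ by (2) and parts (a) and (c) of Theorem 3.1. Moreover, $f_t(b_t)\le f_t(\hat b_{t-1})+1-c_t$. Part (b) of that theorem gives

$$\log\frac{q_t}{f_t(b_t)}\ge1-\frac{f_t(b_t)}{q_t}\ge\mathbf 1\{x_t\text{ is marked}\}-\frac{1-c_t}\rho. \tag{A12}$$

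The fraction $c_t$ is fixed before the type of the period is drawn, and

$$\frac{1-p}{4(d+1)}\ge\frac p\rho.$$

Averaging (A11) and (A12) shows that $\mathbb E[\mathcal R_T]$ is at least the expected number of marked periods up to time $T$.

If $T-Q_0\ge2L/p$, Chebyshev's inequality shows that the script is completed with probability at least $1-2/L\ge1/2$. In that case $\mathbb E[\mathcal R_T]\ge J/2$. By (7), it suffices that

$$C'dJ^{3/2+2\varepsilon}\le T,$$

where $C'$ depends only on $\varepsilon$. Take the largest $m$ for which this holds. Under (4), for large $T$ we have $m\ge1$, $2mB<d$ and

$$J\ge B^{-1}\big(T/(C'd)\big)^{1/(3/2+2\varepsilon)}.$$

Since $\varepsilon$ is arbitrary, part (b) follows. The final statement of the theorem follows from part (b) and from (8) with $\delta=T^{-1/3}$. □

### A.3. *Proof of Theorem 5.2*

Let $\nu$ be the uniform probability measure on $\Delta$, and define

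$$\Gamma_t(\eta)=G_t-\frac1\eta\log\int_\Delta X_t^\eta\,d\nu\ \ge0.$$

The function $\Gamma_t$ is nonincreasing by the power mean inequality. The function $\eta\,\Gamma_t(\eta)$ is nondecreasing because $X_t\le e^{G_t}$.

Following Blum and Kalai (1999), consider the set $(t\hat b_t+\Delta)/(t+1)$. It has $\nu$-measure $(t+1)^{-d}$, and $X_t\ge e^{G_t-1}$ on it. Hence

$$\Gamma_t(\eta)\le1+\frac{d\log(t+1)}\eta. \tag{A13}$$

By (6) and the definition of $\gamma_t$,

$$\mathbb E[\log f_t(b_t)]=G_t-G_{t-1}-\Gamma_t(\eta_t)+\Gamma_{t-1}(\eta_t)-\gamma_t.$$

Since $\Gamma_0=0$, every price path satisfies

$$\mathbb E[\mathcal R_T]=\Gamma_T(\eta_T)+\sum_{t<T}\big(\Gamma_t(\eta_t)-\Gamma_t(\eta_{t+1})\big)+\sum_{t\le T}\gamma_t. \tag{A14}$$

**Part (a).** Here $\eta_t$ is nonincreasing, so the middle sum in (A14) is nonpositive. Equation (9) and Lemma 5.1(a) give $\gamma_t\le\pi^2\eta_t/12$. Together with (A13), this proves (10).

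For the stated schedule, $\eta_t=\sqrt{d\log(t+1)/t}$ is nonincreasing and $\sum_{t\le T}\eta_t\le2\sqrt{dT\log(T+1)}$. The bound follows from $1+\pi^2/6<3$.

**Part (b).** Put $\tau=\lceil T/2\rceil$ and $a_t=t\eta_t=1/\lambda_t$. The sequence $a_t$ is nondecreasing.

First consider the path on which all stocks have price relative zero. Then $f_t(b)=b_0$ and $G_T=0$. The density $\phi_t$ is Dirichlet with parameters $(1+(t-1)\eta_t,1,\dots,1)$. Thus

$$\mathbb E[-\log b_{t,0}]\ge\mathbb E[1-b_{t,0}]=\frac d{(t-1)\eta_t+d+1}\ge\frac1{a_t+2}.$$

Summing over $t\le\tau$ gives

$$\mathcal R_T^*\ge\frac{\tau}{1/\lambda+2}\ge\frac16\min(T,T\lambda). \tag{A15}$$

This proves (11) when $\lambda\ge T^{-1/2}$. From now on, assume that $\lambda<T^{-1/2}$, and put $\bar a=\min(1/\lambda,T)\ge\sqrt T$. We must show that $\mathcal R_T^*\ge\bar a\,T^{-o(1)}$.

Partition $\{\tau+1,\dots,T\}$ into at most $2+\log_2T$ intervals, each of one of the following kinds:

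(i) $a_t\in[a',2a')$ throughout the interval, for some $a'\in[\bar a,T)$;

(ii) $a_t\ge T$ throughout the interval.

Let $I$ be a longest interval, so $|I|\ge T^{1-o(1)}$. In case (i), put $R=\lceil T/a'\rceil$. Then $1\le R\eta_t\le8$ on $I$. In case (ii), put $R=1$ and note that $\eta_t\ge1$ on $I$. In both cases $R\le2T/\bar a$.

Fix $\varepsilon$, and take the largest $m$ with $RCB^{m(1+\varepsilon)}\le|I|$ in Theorem 3.1. For large $T$, we have $m\ge1$, $2mB\le d$ and

$$J\ge\bar a^{1/(1+\varepsilon)}T^{-o(1)}.$$

Within $I$, present the $Q$ rallies and then the script, repeating every price vector $R$ times. In all other periods, let every price relative equal $1$. Just before the repetitions of a marked vector, the wealth function is the $R$th power of the one in Theorem 3.1. It has the same maximizers, and the marked return vanishes at them.

In case (i), consider the $(r+1)$th repetition of a marked vector, where $0\le r<R$. Lemma 5.1(b) applies to the variance in (9), with exponent $r\eta_t+s\le8$. Hence

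$$\gamma_t\ge\frac{\eta_t}{24(d+8)^2}\ge\frac1{24R(d+8)^2}.$$

In case (ii), restricting the integral in (9) to $[0,1]$ gives $\gamma_t\ge1/(24(d+1)^2)$ in each marked period. In either case,

$$\sum_{t\le T}\gamma_t\ge\frac J{24(d+8)^2}. \tag{A16}$$

It remains to bound the middle sum in (A14). Since $a_t$ is nondecreasing, $\eta_{t+1}\ge t\eta_t/(t+1)$. The two monotonicity properties of $\Gamma_t$ then give

$$\Gamma_t(\eta_{t+1})\le(1+1/t)\,\Gamma_t(\eta_t).$$

On our path, $\Gamma_t=0$ for $t\le\tau$, and $\eta_t\ge\bar a/T$ for $t>\tau$. Combining (A13), (A14) and (A16) with $\sum_{\tau<t\le T}1/t\le1$, we obtain

$$\mathcal R_T^*\ge\frac J{24(d+8)^2}-1-\frac T{\bar a}\,d\log(T+1).$$

By (A15), $T/\bar a\le1+6\mathcal R_T^*$. Substituting this bound and using (4) yields

$$\mathcal R_T^*\ge\bar a^{1/(1+\varepsilon)}T^{-o(1)}.$$

Since $\varepsilon$ is arbitrary, (11) follows. □

### A.4. *Proof of Theorem 5.5*

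On the path with $f_t(b)=b_0$, strategy (12) has $1-b_{t,0}=\beta d/(t-1+\beta(d+1))$. Therefore

$$\mathcal R_T^*\ge\frac{T\beta}{T+2\beta}\ge\frac13\min(T,\beta).$$

This settles the case $\beta\ge\sqrt T$.

Suppose that $\beta<\sqrt T$. Let $V_t$ be the maximum of $\log X_t+\beta\sum_i\log b_i$ over $\Delta$. Since $V_T\le G_T+V_0$,

$$\mathcal R_T\ge\sum_{t\le T}\big(V_t-V_{t-1}-\log f_t(b_t)\big), \tag{A17}$$

and every term on the right is nonnegative.

Present the $Q$ rallies and the script of Theorem 3.1, repeating each vector $R=\lceil\beta\rceil$ times. Afterwards, let all price relatives equal $1$. Consider the $(r+1)$th repetition of a marked return $f$, so that $r<\beta$. The portfolio $b=b_t$ is the interior maximizer of

$$\Psi(b)=R\sum_j\log\varphi_j(b)+r\log f(b)+\beta\sum_i\log b_i,$$

where the $\varphi_j$ are the earlier returns, listed without the $R$-fold repetition.

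Let $u$ maximize $\prod_j\varphi_j$, so $f(u)=0$. Put $z_j=\varphi_j(u)/\varphi_j(b)$ and $w_i=u_i/b_i$. The derivative of $\Psi$ at $b$ in the direction $u-b$ vanishes:

$$R\sum_j(z_j-1)-r+\beta\sum_i(w_i-1)=0. \tag{A18}$$

Since $\sum_j\log z_j\ge0$, it follows that

$$R\sum_j(z_j-1-\log z_j)+\beta\sum_iw_i\le\beta(d+2).$$

All terms on the left are nonnegative. Thus $\sum_iw_i\le3d$, and $\log z\le z/2$ gives $z_j\le2d+6\le8d$. The inequality $(z-1)^2\le2\max(z,1)(z-1-\log z)$ now yields

$$R\sum_j(z_j-1)^2+r+\beta\sum_i(w_i-1)^2\le48\beta d^2+\beta+11\beta d^2\le60Rd^2. \tag{A19}$$

Take $s=1/(240Rd^2)$ and $b'=b+s(b-u)$. Each coordinate and each linear function appearing in $\Psi$ changes by a relative amount of at most $1/2$. In particular, $b'\in\Delta$. By (A7), (A18) and (A19),

$$\Psi(b')\ge\Psi(b)-60Rd^2s^2=\Psi(b)-s/4.$$

On the other hand, $\log f(b')-\log f(b)=\log(1+s)\ge s/2$. The corresponding term of (A17) is therefore at least $s/4$. Summing over the $R$ repetitions of each marked vector gives

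$$\mathcal R_T\ge\frac J{960d^2}.$$

Take the largest $m$ with $RCB^{m(1+\varepsilon)}\le T$. Since $\varepsilon$ is arbitrary, (4) gives $\mathcal R_T^*\ge T^{-o(1)}\,T/\lceil\beta\rceil$, as required. □
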